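# Robust Detection of Latent Geometry Under a Vanishing Fraction of Edge Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense random geometric graph on $n$ points of the sphere in $\mathbb R^d$ can be distinguished from an Erdős–Rényi graph as long as $d\ll n^3$. If an adversary may alter a constant fraction of the edges, the limit drops to $d\approx n$. Bangachev and Bresler, who proved the latter fact, left the case of fewer corruptions open. We settle it for every constant edge density $p$. The optimal error has a sharp phase transition at a budget of order $\min\{n^2,n^{5/2}/\sqrt d\}$, and a polynomial-time test attains this order with no logarithmic loss. The test uses a convex program to truncate the influence of each edge on the signed triangle count. For sparse graphs with $\max\{n\log^8n,p^{-2}\}\le d=o(n^3p^3)$, we show that the critical budget is $\min\{n^{5/2}p^2,n^3p^3\}/\sqrt d$ up to logarithmic factors. This improves the best known attack by a factor of about $\sqrt p$ or better. We also determine when geometry in dense graphs can be detected under edge differential privacy.

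## 1 Introduction

Many methods for network data assume that each vertex has a hidden feature vector and that similar vertices tend to be linked. A basic question is whether this assumption can be checked from the graph alone. Bubeck, Ding, Eldan and Rácz [BDER] formulated it as a test between the Erdős–Rényi graph and the random geometric graph of the same density $p$. For constant $p$, counting signed triangles succeeds when $d\ll n^3$, and no test succeeds when $d\gg n^3$.

We study this problem when an adversary may add or delete up to $k$ edges. This version was introduced by Bangachev and Bresler [BB], who observed that planting a clique with $\tilde O(n^2p^2/d^{1/3})$ edges defeats the triangle count. When $k$ is a small constant fraction of all edges, they located the threshold at $d\approx np$, up to logarithmic factors. Their impossibility result comes from a coupling under which the two graphs differ in $\tilde O(n^{5/2}p^{3/2}/\sqrt d)$ pairs.

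They list robust testing with fewer corruptions as an open problem [BB, Section 8.1]. Their test looks for outlying eigenvalues, which are absent when $d\gg np$. The range $np\ll d\ll(np)^3$ therefore raises several questions. *How many edges must be changed to hide the geometry? Is the known coupling the best attack? Can an efficient test withstand the largest tolerable budget?*

**Summary of Contributions.**

- For constant $p$, we give a polynomial-time test that tolerates $c\min\{n^2,n^{5/2}/\sqrt d\}$ corruptions for all $d=o(n^3)$ (Theorem 1).
- We show that this budget is optimal up to a constant and that the transition is sharp (Theorems 3 and 4).
- For sparse graphs in the range stated in the abstract, we give a test and an attack that match up to logarithmic factors (Theorems 2 and 3). This second test is not efficient.
- For constant $p$, we characterize the privacy levels at which detection is possible (Corollary 1).

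## 2 Problem Formulation

Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^{d-1}$, and choose $t$ so that $\Pr(\langle x_1,x_2\rangle\ge t)=p$. Let $P$ be the law of the graph that joins $i$ and $j$ when $\langle x_i,x_j\rangle\ge t$. Let $Q$ be the law of $G(n,p)$. We write $\rho(G,G')$ for the number of pairs on which two graphs differ.

A test $\psi$ assigns to each graph a probability of declaring it geometric. Its *robust error* against an integer *budget* $k$ is
$$\mathcal L(\psi,k)=\mathbb E_{G\sim Q}\max_{\rho(G,G')\le k}\psi(G')+\mathbb E_{G\sim P}\max_{\rho(G,G')\le k}\bigl(1-\psi(G')\bigr).$$
The *optimal robust error* is $\mathcal L^*(k)=\inf_\psi\mathcal L(\psi,k)$. Blind guessing has error $1$.

We let $n\to\infty$ in one of two regimes.

- *Dense regime:* $p\in(0,1)$ is fixed and $2\le d=o(n^3)$.
- *Sparse regime:* $p=p(n)\le1/2$ and $\max\{n\log^8n,p^{-2}\}\le d=o(n^3p^3)$.

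In both, the critical budget will be
$$k_*=\min\Bigl\{n^2p,\ \frac{n^{5/2}p^2}{\sqrt d},\ \frac{n^3p^3}{\sqrt d}\Bigr\}.$$
In the dense regime, $k_*\asymp\min\{n^2,n^{5/2}/\sqrt d\}$. In the sparse regime, the first term is never the smallest.

**Further Related Work.** Detection without an adversary at vanishing density is studied in [BBN, LMSY, D+a, D+b]. As in [BBN, LMSY], we bound divergences by revealing latent vectors. Our sparse attack also uses two ideas from [D+a]: strong log-concavity of posteriors, and Taylor expansion of joint cap probabilities. The main theorems of [D+a, D+b] concern $d\gg(np\log(1/p))^3$, whereas we need bounds below this threshold. The Hamming–Wasserstein distance between exponential random graphs and Erdős–Rényi graphs is studied in [Win].

For independent Gaussian coordinates under $\ell_0$ attack, [DHP] matches a truncated linear statistic with a coordinatewise coupling adversary. Our bounds are paired in the same way, but the statistic is cubic and the coordinates are dependent. Lipschitz extensions of subgraph counts are an established tool in private graph analysis [KNRS].

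**Notation.** Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with zero diagonal. The centered adjacency matrix $A=A(G)\in\mathcal S$ has off-diagonal entries $G_{ij}-p$. The operator, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Lipschitz constants of graph statistics refer to $\rho$. We put $\kappa(q)=\mathbf 1[q\ge t]-p$. In the dense regime, positive constants $c,C,K$ depend only on $p$. In the sparse regime they are absolute, and $\tilde O(\cdot)$ hides a power of $\log n$.

## 3 Main Results

Section 3.1 presents the tests and Section 3.2 the attack. Section 3.3 compares them.

### 3.1 Upper Bound on the Optimal Robust Error: Tests and Their Guarantees

#### 3.1.1 Algorithm Description

Our test for the dense regime, `TrunTri`, modifies the signed triangle statistic $\operatorname{tr}A^3$ in two steps.

**Damping.** Fix a large constant $R\ge6$, put $s=R\sqrt n$, and define
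$$g(X)=s^2\operatorname{tr}f(X/s),\qquad f(x)=x-\arctan x.$$
Since $f(x)\approx x^3/3$ near zero, $g(X)$ is close to $\operatorname{tr}X^3/(3s)$ when $\|X\|\ll s$. Large eigenvalues, such as that of a planted clique, contribute only linearly.

**Truncation.** A single edge can still have a large effect on $g$. We cap this effect by letting the statistic move any entry at a fixed price:
$$F(G)=\min_{X\in\mathcal S}\bigl\{g(X)+\|X\|_F^2+3\|X-A\|_1\bigr\}-\|A\|_F^2 .$$
The quadratic term makes the program convex.

In low dimension the outlying eigenvalues are themselves the signal, as in [BB]. There we use
$$F_0(G)=\min\{\|X-A\|_1: X\in\mathcal S,\ \|X\|\le2\sqrt n\}.$$
Let $c_0=\min\{p,1-p\}^2/192$. Set $S=F_0$ if $d\le c_0n$, and $S=F$ otherwise. The following lemma is proved in Appendix A.

**Lemma 1.** *The gradient of $g$ is $1$-Lipschitz in Frobenius norm. The statistic $S$ is $8$-Lipschitz and can be computed to additive error $1$ in polynomial time.*

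> **Algorithm 1** (`TrunTri`). The input is a possibly corrupted graph $G'$.
> 1. Draw an independent reference graph $G_0\sim Q$.
> 2. Compute $S(G')$ and $S(G_0)$ to additive error $1$.
> 3. Declare "geometric" if $S(G')-S(G_0)\ge c_1k_*/2$, with $c_1$ from Theorem 1.

#### 3.1.2 Bounds on the Robust Error

**Theorem 1.** *In the dense regime there are $R$ and $c_1>0$, depending only on $p$, such that for large $n$,*
$$\mathbb E_PS-\mathbb E_QS\ge c_1k_*.$$
*The robust error of `TrunTri` tends to $0$ whenever $k\le c_1k_*/20$.*

The proof is in Appendix B, and we outline it here. The triangle count separates the two means by order $k_*/R$. Truncation subtracts $\Delta=g(A)-F(G)$, for which our direct bound is $O(n^2/R^6)$. This far exceeds the signal when $d\gg n$. However, $\Delta$ is a self-bounding function of the edges. Together with a bound on $\mathrm{KL}(P\|Q)$, this shows that $\mathbb E_P\Delta-\mathbb E_Q\Delta$ is at most $Ck_*/R^3$.

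**Theorem 2.** *In the sparse regime, $\mathcal L^*(k)\to0$ whenever $k\le k_*/\log^Cn$.*

The proof, in Appendix C, shows that every typical geometric graph is far from every typical Erdős–Rényi graph.

### 3.2 Lower Bound on the Optimal Robust Error: A Strategy for the Adversary

Couple $G\sim Q$ and $H\sim P$. Whenever $\rho(G,H)\le2k$, the adversary can move both graphs to a common midpoint, where the two error probabilities of any test sum to $1$. Hence
$$\mathcal L^*(k)\ge\Pr\bigl(\rho(G,H)\le2k\bigr).\tag{1}$$
Let $W$ be the minimum of $\mathbb E\rho(G,H)$ over all couplings.

We use the sequential coupling of Marton [Mar]. Order the pairs $e$, and let $p_e$ be the probability under $P$ that $H_e=1$ given the earlier entries of $H$. With independent uniform $U_e\in[0,1]$, set $H_e=\mathbf 1[U_e\le p_e]$ and $G_e=\mathbf 1[U_e\le p]$. This gives
$$W\le\sum_e\mathbb E|p_e-p|.\tag{2}$$

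**Theorem 3.** *We have $\mathcal L^*(k)\ge1-W/(2k)$ for $k\ge1$. In the dense regime $W\le Ck_*$, and in the sparse regime $W=\tilde O(k_*)$.*

The proof is in Appendix D. The dense bound agrees with that of [BB] up to logarithmic factors. The sparse bound is polynomially smaller than theirs when $p$ is polynomially small.

### 3.3 Optimality and Phase Transitions

**Theorem 4.** *In the dense regime, $W\asymp k_*$. For each fixed $\delta>0$,*

1. *if $k\le(\frac12-\delta)W$, then $\mathcal L^*(k)\to0$;*
2. *if $k\ge(\frac12+\delta)W$, then $\mathcal L^*(k)\to1$.*

*In the sparse regime, $\mathcal L^*(k)\to0$ if $k\le k_*/\log^Cn$, and $\mathcal L^*(k)\to1$ if $k\ge k_*\log^Cn$.*

A test is *$\varepsilon$-edge-private* if changing one pair changes each of $\psi$ and $1-\psi$ by a factor of at most $e^\varepsilon$.

**Corollary 1.** *In the dense regime, $\varepsilon$-edge-private tests with $\mathcal L(\psi,0)\to0$ exist if and only if $\varepsilon k_*\to\infty$. In that case they can run in polynomial time.*

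Both statements are proved in Appendix E.

**Example 1.** Let $p=1/2$ and $d=n^2$. The triangle count is defeated by about $n^{4/3}$ corruptions. `TrunTri` tolerates $cn^{3/2}$, and no test tolerates $Cn^{3/2}$.

**Example 2.** Let $p=n^{-1/3}$ and $d=n^{3/2}$, and ignore logarithms. The triangle count is defeated by $n^{5/6}$ corruptions, and the coupling of [BB] hides the geometry with $n^{5/4}$. The critical budget is $n^{13/12}$.

## 4 Conclusion

We determined how many edge corruptions hide latent geometry. For dense graphs the answer holds in every dimension $d=o(n^3)$, is tight up to a constant, and is attained efficiently. For sparse graphs it is tight up to logarithms when $\max\{n\log^8n,p^{-2}\}\le d=o(n^3p^3)$.

Our results do not cover sparse graphs of smaller dimension. We also do not know whether the sparse threshold can be attained in polynomial time, or what the leading constant of $W$ is.

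## Appendix A. Proof of Lemma 1 and Preliminary Estimates

*Proof of Lemma 1.* Put $M(X)=(I+\mathrm iX/s)^{-1}$. This matrix is symmetric and has norm at most $1$. Since $f'(x)=1-\operatorname{Re}(1+\mathrm ix)^{-1}$,
$$\nabla g(X)=s\bigl(I-\operatorname{Re}M(X)\bigr),\qquad M(X')-M(X)=-\tfrac{\mathrm i}{s}M(X)(X'-X)M(X').\tag{3}$$
Thus $\nabla g$ is $1$-Lipschitz.

Flipping a pair changes each of $\|X-A\|_1$ and $\|A\|_F^2$ by at most $2$. So $F$ is $8$-Lipschitz and $F_0$ is $2$-Lipschitz.

The function $g+\|\cdot\|_F^2$ is $1$-strongly convex and $3$-smooth. Proximal gradient descent from $X=A$ therefore computes $F$ in $O(\log n)$ steps, each consisting of a matrix inversion and entrywise soft thresholding. The statistic $F_0$ is the value of a bounded, strictly feasible semidefinite program. ∎

We will use the entropy inequality
$$\mathbb E_\mu Z\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^Z.\tag{4}$$

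Let $\xi=\sqrt d\langle x_1,x_2\rangle$. It is symmetric with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$, so $\mathbb E|\xi|\ge1/\sqrt3$. Define $\gamma=\mathbb E[\xi\,\kappa(\xi/\sqrt d)]$. This is the integral of the quantile function of $\xi$ over $[1-p,1]$. It is concave in $p$, vanishes at $0$ and $1$, and equals $\mathbb E|\xi|/2$ at $1/2$. Therefore
$$\gamma\ge\gamma_0:=\min\{p,1-p\}/\sqrt3.\tag{5}$$

**Lemma 2.** *In the dense regime, $\mathrm{KL}(P\|Q)\le Ck_*^2/n^2$. Uniformly over $1$-Lipschitz statistics $T$, both $\operatorname{Var}_PT$ and $\operatorname{Var}_QT$ are $o(k_*^2)$.*

*Proof.* Let $a\in\{0,1\}^{n-1}$ list the edges at vertex $n$. Let $\mathcal I$ be the expected divergence of the law of $a$ given $x_1,\dots,x_{n-1}$ from $\mathrm{Ber}(p)^{\otimes(n-1)}$. We claim that
$$\mathcal I\le Cn\min\{1,n/d\}.$$
The bound $Cn$ is trivial, so assume $d\ge2n$.

Fix $j<n$. Let $u,v$ be the projections of $x_n,x_j$ onto the span of $x_1,\dots,x_{j-1}$, and let
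$$\pi=\Pr(a_j=1\mid u,x_1,\dots,x_{n-1}).$$
The conditioning determines $a_1,\dots,a_{j-1}$, and $\mathbb E\pi=p$. By convexity and $\mathrm{KL}\le\chi^2$, the $j$th term in the chain rule for $\mathcal I$ is at most $\operatorname{Var}(\pi)/(p(1-p))$.

Put $z=\langle u,v\rangle$, $w=|u|^2+|v|^2$ and $r=\sqrt{(1-|u|^2)(1-|v|^2)}\ge1-w$. Then $\pi=\Psi((t-z)/r)$, where $\Psi$ is the tail function of one coordinate of a uniform point on $\mathbb S^{d-j}$. The function $\Psi$ is $C\sqrt d$-Lipschitz, and $|t|\le C/\sqrt d$ by Chebyshev's inequality.

If $w\le1/2$, then $|(t-z)/r-t|\le2|z|+2|t|w$. Since $\mathbb Ez^2\le n/d^2$ and $\mathbb Ew\le2n/d$,
$$\operatorname{Var}\pi\le\mathbb E(\pi-\Psi(t))^2\le\Pr(w>\tfrac12)+Cd\,(\mathbb Ez^2+t^2\mathbb Ew)\le Cn/d.$$
This proves the claim. The chain rule over vertices, convexity and data processing now give $\mathrm{KL}(P\|Q)\le n\mathcal I\le Ck_*^2/n^2$.

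Given $x_1,\dots,x_{n-1}$, the statistic $T$ is a $1$-Lipschitz function of $a$. Let $\bar T$ be its mean under the product law. Under that law it is subgaussian with variance proxy $n/4$, so $\exp((T-\bar T)^2/n)$ has mean at most $\sqrt2$. By (4),
$$\mathbb E\operatorname{Var}(T\mid x_1,\dots,x_{n-1})\le n(\mathcal I+1).$$
The Efron–Stein inequality over vertices gives $\operatorname{Var}_PT\le n^2(\mathcal I+1)=o(k_*^2)$. Applied over pairs, it gives $\operatorname{Var}_QT\le n^2=o(k_*^2)$. ∎

**Lemma 3.** *In the dense regime with $d>c_0n$, under both $P$ and $Q$,*
$$\Pr(\|A\|>K\sqrt n)\le Ce^{-n},\qquad\mathbb E\bigl[((A^2)_{ij})^6\bigr]\le Cn^3\quad(i\ne j).$$

*Proof.* We use the spherical Brascamp–Lieb inequality [BCM]. If unit vectors $y_j$ and weights $\lambda_j\ge0$ satisfy $\sum\lambda_jy_jy_j^\top=I$, then for uniform $x$ and nonnegative $\phi_j$,
$$\mathbb E\prod_j\phi_j(\langle x,y_j\rangle)^{\lambda_j/2}\le\prod_j\bigl(\mathbb E\phi_j(\langle x,y_j\rangle)\bigr)^{\lambda_j/2}.$$
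Adding directions with $\phi_j=1$ extends this to $\sum\lambda_jy_jy_j^\top\preceq I$.

Let $\mathcal E_i$ be the event $\sum_{j<i}x_jx_j^\top\preceq bI$. These events decrease in $i$. Since $d>c_0n$, a suitable constant $b$ gives $\Pr(\mathcal E_n^c)\le2e^{-n}$ [Ver, Theorem 4.6.1]. Take $\lambda_j=1/b$ and $\phi_j=e^{2bv_j\kappa}$. Hoeffding's lemma shows that on $\mathcal E_i$, for every $v$,
$$\mathbb E\Bigl[\exp\Bigl(\sum_{j<i}v_jA_{ij}\Bigr)\Bigm|x_1,\dots,x_{i-1}\Bigr]\le e^{b|v|^2/4}.\tag{6}$$

For a unit vector $u$, apply (6) with $v_j=2\theta u_iu_j$ for $i=n,n-1,\dots,2$. This gives $\mathbb E[e^{\theta u^\top Au};\mathcal E_n]\le e^{b\theta^2}$. A union bound over a $1/4$-net of size $9^n$ proves the first assertion.

For the second, apply (6) with $i=n$ and $v_j=\theta A_{1j}$. On $\mathcal E_n$, the entry $(A^2)_{1n}$ is conditionally subgaussian with proxy $bn/2$. Off $\mathcal E_n$ it is bounded by $n$.

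Under $Q$, the analogue of (6) follows from independence, and the same argument applies. ∎

## Appendix B. Proof of the Dense Upper Bound (Theorem 1)

It suffices to prove the gap between the means. Indeed, by Lemma 2, $S$ is within $o(k_*)$ of its mean with high probability under either law, and the adversary moves it by at most $8k\le0.4\,c_1k_*$.

### B.1 The case $d\le c_0n$

Under $Q$, the Wigner matrix $A$ has norm at most $(1+o(1))\sqrt n$ with high probability, and then $F_0=0$. Since $0\le F_0\le n^2$, we get $\mathbb E_QF_0=o(n^2)$.

Under $P$, let $\Gamma$ be the Gram matrix of the $x_i$ and let $Z=\sqrt d(\Gamma-I)$. Let $Y$ be $Z$ with entries clipped to $[-b,b]$, where $b=24/\gamma_0$. The entries $Z_{ij}$, $i<j$, are pairwise independent copies of $\xi$, and $\mathbb E(Y_{ij}-Z_{ij})^2\le3/b^2$. By Chebyshev's inequality and (5), with high probability
$$\langle A,Z\rangle\ge(\gamma_0-o(1))n^2,\qquad\|Y-Z\|_F\le2n/b.$$
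Every feasible $X$ satisfies $\langle X,Z\rangle=\sqrt d\langle X,\Gamma\rangle\le2n^{3/2}\sqrt d$ and $\|A-X\|_F\le3n$. Consequently
$$b\|A-X\|_1\ge\langle A-X,Y\rangle\ge n^2\bigl(\gamma_0-o(1)-2\sqrt{d/n}-6/b\bigr)\ge\gamma_0n^2/3.$$
Thus $\mathbb E_PF_0\ge cn^2$, as required.

### B.2 The cost of truncation

From now on $d>c_0n$, so $k_*\asymp n^{5/2}/\sqrt d$. Constants do not depend on $R$. Substituting $X=A-U$ gives
$$\Delta(G):=g(A)-F(G)=\max_{U\in\mathcal S}J(A,U),$$
where
$$J(A,U)=g(A)-g(A-U)+2\langle A,U\rangle-\|U\|_F^2-3\|U\|_1.$$
Since $J(A,0)=0$, we have $\Delta\ge0$. Let $G^e$ denote $G$ with the pair $e$ flipped.

**Lemma 4.** *(a) Under both $P$ and $Q$, $\mathbb E\Delta\le Cn^2/R^6$.*

*(b) Every graph satisfies $\sum_e(\Delta(G)-\Delta(G^e))_+^2\le64\Delta(G)$.*

*Proof.* (a) By Lemma 1 and $|A_{ij}|\le1$,
$$J(A,U)\le\langle\nabla g(A),U\rangle-\tfrac12\|U\|_F^2-\|U\|_1.$$
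Maximizing entry by entry gives $\Delta\le\frac12\sum_{i\ne j}(|\nabla g(A)_{ij}|-1)_+^2$.

Since $f'(x)=x^2-x^4/(1+x^2)$, we have $\nabla g(A)=A^2/s-Y$ with $\|Y\|_F^2\le n\|A\|^8/s^6$. The inequality $(|u-y|-1)_+^2\le2u^6+2y^2$ yields
$$\Delta\le s^{-6}\Bigl(\sum_{i\ne j}((A^2)_{ij})^6+n\|A\|^8\Bigr).$$
Now apply Lemma 3, using $\|A\|\le n$ on the exceptional event.

(b) Let $U$ maximize $J(A,\cdot)$. This function is $1$-strongly concave and vanishes at $0$, so $\|U\|_F^2\le2\Delta(G)$.

Flipping $e=\{i,j\}$ adds $E=\pm(e_ie_j^\top+e_je_i^\top)$ to $A$. For $\theta\in[0,1]$ put
$$M_\theta=M(A+\theta E),\qquad M'_\theta=M(A-U+\theta E),\qquad D_\theta=M_\theta-M'_\theta.$$
The matrix $D=D_0$ does not depend on $e$, and $\|D\|_F\le\|U\|_F/s$ by (3). Integrating the gradient in (3) along $E$ gives
$$\Delta(G)-\Delta(G^e)\le J(A,U)-J(A+E,U)\le4|U_{ij}|+2s\max_\theta|(D_\theta)_{ij}|.\tag{7}$$

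Write $[\cdot]$ for the principal $2\times2$ block on $\{i,j\}$. Since $E$ is supported on this block, (3) gives
$$[M_\theta]=[M_0]-\tfrac{\mathrm i\theta}s[M_0][E][M_\theta],$$
and likewise for $M'_\theta$. Subtracting the two identities,
$$\|[D_\theta]-[D]\|\le\bigl(\|[D]\|+\|[D_\theta]\|\bigr)/s.$$
As $s\ge2$, this implies $\|[D_\theta]\|\le3\|[D]\|$, and hence $|(D_\theta)_{ij}|\le|D_{ij}|+4\|[D]\|/s$.

Each entry of $D$ lies in at most $n$ blocks. Since $R\ge6$,
$$\sum_{i<j}\max_\theta|(D_\theta)_{ij}|^2\le(1+32n/s^2)\|D\|_F^2\le2\|U\|_F^2/s^2.$$
Squaring the right side of (7) and summing gives at most $32\|U\|_F^2\le64\Delta(G)$. ∎

### B.3 The gap between the means

We use two concentration inequalities for the product measure $Q$.

- If $Z\ge0$ and $\sum_e(Z(G)-Z(G^e))_+^2\le aZ(G)$ for all $G$, then $\log\mathbb E_Qe^{\theta(Z-\mathbb E_QZ)}\le a\theta^2\mathbb E_QZ$ for $0\le\theta\le1/a$ [BLM, Theorem 6.19].
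- If $Z$ is a convex function of the edge variables with Euclidean Lipschitz constant $L$, then $\log\mathbb E_Qe^{\theta(Z-\mathbb E_QZ)}\le C\theta^2L^2$ for all real $\theta$. This is Talagrand's inequality [BLM, Chapter 7].

*The truncation term.* We claim that
$$\mathbb E_P\Delta-\mathbb E_Q\Delta\le Ck_*/R^3.\tag{8}$$
If $k_*>n^2/R^3$, this follows from Lemma 4(a). Otherwise take $\theta=R^3k_*/(64n^2)\le1/64$. By (4) and Lemmas 2 and 4,
$$\mathbb E_P\Delta-\mathbb E_Q\Delta\le\frac{\mathrm{KL}(P\|Q)}\theta+64\theta\,\mathbb E_Q\Delta\le\frac{Ck_*}{R^3}.$$

*The damping term.* The function $r(x)=f(x)-x^3/3$ satisfies $r(0)=r'(0)=0$ and $|r''(x)|\le4|x|^3$. As in [GZ], we split it into convex parts. Define $r_\pm$ by
$$r_\pm(0)=r_\pm'(0)=0,\qquad r_\pm''=(r'')_\pm\mathbf 1_{[-K/R,K/R]}.$$
Then $|r_\pm'|\le(K/R)^4$, and $r=r_+-r_-$ on $[-K/R,K/R]$.

The functions $g_\pm(X)=s^2\operatorname{tr}r_\pm(X/s)$ are convex. Their Frobenius Lipschitz constants are at most $s\sqrt n(K/R)^4=K^4n/R^3$. Talagrand's inequality, (4) and Lemma 2 give
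$$|\mathbb E_Pg_\pm(A)-\mathbb E_Qg_\pm(A)|\le\frac{Cn}{R^3}\sqrt{\mathrm{KL}(P\|Q)}\le\frac{Ck_*}{R^3}.\tag{9}$$

*The main term.* When $\|A\|\le K\sqrt n$,
$$F(G)=\frac{\operatorname{tr}A^3}{3s}+g_+(A)-g_-(A)-\Delta(G).$$
All terms are polynomially bounded, so by Lemma 3 the complementary event contributes $o(1)$ to the means. We have $\mathbb E_Q\operatorname{tr}A^3=0$, while $\mathbb E_P\operatorname{tr}A^3\ge cn^3/\sqrt d$ by [BDER, Lemma 3]. With (8) and (9),
$$\mathbb E_PF-\mathbb E_QF\ge(c/R-C/R^3)k_*-o(1).$$
Choosing $R$ large completes the proof. ∎

## Appendix C. Proof of the Sparse Upper Bound (Theorem 2)

The sparse regime forces $p\ge n^{-3/5}$ for large $n$. We call a quantity *negligible* if it is $n^{-\omega(1)}$, and we put $\zeta=\log n/\sqrt d$. A uniform point $y$ of the sphere is subgaussian with proxy $1/d$. Hence $\Pr(|\langle v,y\rangle|>\zeta)$ is negligible for each unit vector $v$.

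For unit vectors $v_1,\dots,v_r$ with Gram matrix $\Gamma$, define
$$\eta_r(\Gamma)=\mathbb E_y\prod_{i=1}^r\kappa(\langle v_i,y\rangle).$$
We view $\eta_r$ as a function of the off-diagonal entries of $\Gamma$, which we call overlaps. Part (b) below is a weaker form of a case of [D+a, Theorem 2].

**Lemma 5.** *(a) Let $r\in\{2,4\}$, and let the overlaps of $\Gamma_0$ be at most $1/(2\log^2n)$ in absolute value. There is an affine function $\ell$, with coefficients $\tilde O(p^r)$, such that $\eta_r(\Gamma)=\ell(\Gamma)+\tilde O(p^r/d)$ whenever $\Gamma$ is entrywise within $2\zeta$ of $\Gamma_0$.*

*(b) We have $\gamma=\tilde O(p)$. For $|q|\le1/\log^2n$,*
$$\eta_2(q)=\gamma^2q+\tilde O\bigl(p^2(q^2+1/d)\bigr).$$

*Proof.* The vector $z=(\langle v_i,y\rangle)_{i\le r}$ has density
$$\varphi_\Gamma(z)=c_{d,r}(\det\Gamma)^{-1/2}(1-z^\top\Gamma^{-1}z)_+^{(d-r-2)/2},\qquad c_{d,r}\asymp d^{r/2}.$$
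Let $\bar\eta_r$ be the integral defining $\eta_r$, restricted to $\|z\|_\infty\le\zeta$. It differs negligibly from $\eta_r$.

Suppose all overlaps are at most $1/\log^2n$ in absolute value. On this cube,
$$\log\varphi_\Gamma(z)=\tfrac r2\log d-\tfrac d2|z|^2+O(1).$$
So $\varphi_\Gamma$ is at most a constant times the product of its marginals. Moreover, the first two derivatives of $\log\varphi_\Gamma(z)$ in the overlaps are $O(\log^2n)$. Since $\mathbb E|\kappa|\le2p$, the function $\bar\eta_r$ and its first two derivatives are $\tilde O(p^r)$. Taylor's theorem gives (a).

For (b), truncating $\xi$ at $\log n$ shows that $\gamma=\tilde O(p)$. Let $q=\langle x_1,x_2\rangle$. Then $\mathbb E\eta_2(q)=0$. Also $\mathbb E_x[x\,\kappa(\langle x,y\rangle)]=\gamma y/\sqrt d$, so $\mathbb E[q\,\eta_2(q)]=\gamma^2/d$. Inserting the Taylor expansion at $0$ into these two identities gives
$$\bar\eta_2(0)=\tilde O(p^2/d),\qquad\bar\eta_2'(0)=\gamma^2+\tilde O(p^2/\sqrt d).$$
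Since $|q|/\sqrt d\le q^2+1/d$, part (b) follows. ∎

*Proof of Theorem 2.* Put $\Lambda=1+p\sqrt n$ and $\tau=n^3p^3/\sqrt d$, so that $k_*\asymp\tau/\Lambda$. Let $A$ and $B$ be the centered adjacency matrices under $Q$ and $P$ respectively. We first show that the following hold with high probability.

1. Both graphs have maximum degree at most $2np$.
2. All off-diagonal entries of $A^2$ and $B^2$ are $\tilde O(\Lambda)$.
3. $|v^\top Av|=\tilde O(m\Lambda)$ for every $v\in\{0,\pm1\}^n$ with $m\le4np$ nonzero entries.
4. $\operatorname{tr}A^3\le c\tau$ and $\operatorname{tr}B^3\ge2c\tau$.

Property 1 holds because degrees are binomial under both laws.

For property 2, note that $\kappa^2=p(1-p)+(1-2p)\kappa$. Condition on $x_i,x_j$ with overlap $|q|\le\zeta$. Then $(B^2)_{ij}$ is a sum of $n-2$ independent terms bounded by $1$. Each has mean $\eta_2(q)=\tilde O(p^2/\sqrt d)$ and second moment $O(p^2)$. Bernstein's inequality and $d\ge n$ give the bound, with negligible failure probability. The case of $A$ is the same with mean zero.

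For property 3, apply Bernstein's inequality and a union bound over at most $(2n)^m$ vectors for each $m$. This gives $|v^\top Av|\le Cm(\sqrt{mp\log n}+\log n)$.

For property 4, $\operatorname{tr}A^3$ has mean zero and variance $O(n^3p^3)=o(\tau^2)$. Let $T_{ijl}=B_{ij}B_{jl}B_{li}$ and $q=\langle x_1,x_2\rangle$. Lemma 5(b) and (5) give
$$\mathbb ET_{123}=\mathbb E[\kappa(q)\eta_2(q)]=\gamma^3/\sqrt d+\tilde O(p^3/d)\ge p^3/(6\sqrt d).$$
Similarly,
$$\mathbb E[T_{123}T_{124}]=\mathbb E[\kappa(q)^2\eta_2(q)^2]=\tilde O(p^5/d),$$
$$\mathbb ET_{123}^2=p^3(1-p)^3+(1-2p)^3\,\mathbb ET_{123}=O(p^3).$$
Triangles sharing at most one vertex are independent, by rotation invariance. Thus $\operatorname{Var}(\operatorname{tr}B^3)=O(n^3p^3)+\tilde O(n^4p^5/d)=o(\tau^2)$, and property 4 follows.

Let $\mathcal T_Q$ and $\mathcal T_P$ be the sets of graphs with the properties listed for $A$ and for $B$. Take any graph from each set, and put $E=B-A$. Then
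$$\operatorname{tr}B^3-\operatorname{tr}A^3=\langle E,B^2\rangle+2\langle E,A^2\rangle+\sum_iE_i^\top AE_i,$$
where $E_i$ is the $i$th column of $E$. Each $E_i$ has entries in $\{0,\pm1\}$, at most $4np$ of them nonzero. By properties 2 and 3, the right side is $\tilde O(\Lambda\|E\|_1)$. By property 4, the left side is at least $c\tau$.

Hence the two sets are more than $2k$ apart when $k\le k_*/\log^Cn$. The test that declares "geometric" exactly when its input is more than $k$ away from $\mathcal T_Q$ has vanishing robust error. ∎

## Appendix D. Proof of the Lower Bound (Theorem 3)

The first assertion follows from (1) and Markov's inequality. In the dense regime, (2), Pinsker's inequality, the chain rule and Lemma 2 give
$$W\le n\sqrt{\mathrm{KL}(P\|Q)}\le Ck_*.$$
The rest of this appendix treats the sparse regime.

Write $y_j=x_{j+2}$ and $\mathcal C_y=\{x:\langle x,y\rangle\ge t\}$. Let $\mathcal F_j$ be generated by $y_1,\dots,y_j$ and the edge indicators between these vertices and vertices $1$ and $2$. Given $\mathcal F_j$, the points $x_1$ and $x_2$ are independent. Each is uniform on a cell cut out of the sphere by $j$ halfspaces.

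**Lemma 6.** *Let $j\le n-2$. Let $\mu$ be the law of $x_1$ given $\mathcal F_j$, let $m$ be its mean, and let $y$ be an independent uniform point.*

*(a) Under $\mu$, the vector $x-m$ is subgaussian with proxy $2/d$.*

*(b) Except with negligible probability, $|m|^2\le6np\log n/d$ and $\mu(\mathcal C_y)\in[p/2,3p/2]$.*

*(c) $\mathbb E(\mu(\mathcal C_y)-p)^2=\tilde O(np^3/d)$.*

Concentration of cap measures as in (b) goes back to [LMSY]. We include a short proof for our regime.

*Proof.* (a) Let $z$ be the projection of $x$ onto the span of $y_1,\dots,y_j$. Its density is proportional to $(1-|z|^2)^{(d-j-2)/2}$ on a convex set. It is therefore $(d-j-2)$-strongly log-concave, so $z-m$ is subgaussian with proxy $1/(d-j-2)$. Given $z$, the vector $x-z$ is uniform on a centered sphere of radius at most $1$ in the orthogonal complement. It is thus subgaussian with proxy $1/(d-j)$. This proves (a).

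We record a consequence. Let $v,v'$ be independent draws from two such posteriors, with means $m,m'$. Then, except with negligible probability,
$$|\langle v,v'\rangle-\langle m,m'\rangle|\le|\langle v-m,v'\rangle|+|\langle m,v'-m'\rangle|\le2\zeta.\tag{10}$$

(b) Let $\sigma$ be the measure of the cell. Jensen's inequality gives $e^{\langle v,m\rangle}\le e^{|v|^2/(2d)}/\sigma$. Taking $v=dm$ yields $|m|^2\le(2/d)\log(1/\sigma)$.

Vertex $1$ has more than $2np$ neighbors with negligible probability. At most $n^{2np}$ cells correspond to the remaining neighborhoods, and $x_1$ falls in each cell with probability equal to its measure. Hence $\sigma\ge n^{-3np}$ except with negligible probability, which bounds $|m|$.

Fix $\mu$ satisfying this bound, and let $w=1/(\sqrt d\log^2n)$. Choose $(1/w)$-Lipschitz functions
$$0\le\phi_-\le\mathbf 1_{[t,\infty)}\le\phi_+\le1$$
that equal the indicator outside $[t-w,t+w]$. Put $\Psi_\pm(y)=\|\phi_\pm(\langle\cdot,y\rangle)\|_{L^2(\mu)}$, so that $\Psi_-^2\le\mu(\mathcal C_y)\le\Psi_+^2$.

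On $[-\zeta,\zeta]$, a shift by $w$ changes the density of $\langle x,y\rangle$ by a factor $1+o(1)$. Therefore $\mathbb E_y\Psi_\pm^2=(1+o(1))p$. By (a), $\Psi_\pm$ has Lipschitz constant at most $L=w^{-1}(|m|^2+2/d)^{1/2}$. By concentration on the sphere, except with negligible probability it deviates from its mean by at most
$$L\zeta=O\Bigl(\sqrt{np\log^7n/d}\Bigr)=o(\sqrt p).$$
So $\Psi_\pm=(1+o(1))\sqrt p$, which proves (b).

(c) When $|m|$ satisfies the bound in (b), Lemma 5(b) and (10) give
$$\mathbb E_y(\mu(\mathcal C_y)-p)^2=\iint\eta_2(\langle v,v'\rangle)\,d\mu\,d\mu=\gamma^2|m|^2+\tilde O\bigl(p^2(|m|^4+1/d)\bigr).$$
This is $\tilde O(np^3/d)$. ∎

Let $\pi_j=\Pr(\langle x_1,x_2\rangle\ge t\mid\mathcal F_j)$. This is a martingale with $\pi_0=p$. Every pair other than $\{1,2\}$ is determined by $\mathcal F_{n-2}$. By (2), Jensen's inequality and symmetry,
$$W\le n^2\,\mathbb E|\pi_{n-2}-p|.\tag{11}$$

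*Step 1: the increments.* Condition on $\mathcal F_j$. Let $\mu,\nu$ be the posteriors of $x_1,x_2$, and let $y=y_{j+1}$. Decompose
$$\mathbf 1[\langle v,w\rangle\ge t]=\pi_j+h_1(v)+h_2(w)+h_{12}(v,w),$$
where $h_1(v)=\nu(\mathcal C_v)-\pi_j$ and $h_2(w)=\mu(\mathcal C_w)-\pi_j$. Under $\mu\otimes\nu$, each of $h_1,h_2,h_{12}$ has mean zero in each of its arguments. Also $\iint|h_{12}|\,d\mu\,d\nu\le4\pi_j$.

Put $Z_1=\mu(\mathcal C_y)$ and $Z_2=\nu(\mathcal C_y)$. Let $\mathcal G_j$ be the event that the conclusions of Lemma 6(b) hold for both posteriors. It is determined by $\mathcal F_j$ and $y$. On $\mathcal G_j$ define
$$u_i=\frac{\mathbf 1[x_i\in\mathcal C_y]-Z_i}{Z_i(1-Z_i)},\qquad i=1,2.$$
Given $\mathcal F_j$ and $y$, these variables are independent and centered, with $\mathbb E|u_i|=2$ and $\mathbb Eu_i^2\le8/p$.

Bayes' rule multiplies the $i$th posterior by $1+u_i(\mathbf 1_{\mathcal C_y}-Z_i)$. Hence, on $\mathcal G_j$,
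$$\pi_{j+1}-\pi_j=u_1\alpha_1+u_2\alpha_2+u_1u_2\beta,\tag{12}$$
where
$$\alpha_1=\int h_1(v)\kappa(\langle v,y\rangle)\,d\mu,\qquad\beta=\iint h_{12}(v,w)\kappa(\langle v,y\rangle)\kappa(\langle w,y\rangle)\,d\mu\,d\nu,$$
and $\alpha_2$ is defined symmetrically.

*Step 2: the coefficients.* Suppose both posterior means satisfy the bound in Lemma 6(b). Draw $v,v'\sim\mu$ and $w,w'\sim\nu$ independently, with Gram matrix $\Gamma$. Then
$$\mathbb E_y\alpha_1^2=\mathbb E\bigl[h_1(v)h_1(v')\eta_2(\langle v,v'\rangle)\bigr],\qquad\mathbb E_y\beta^2=\mathbb E\bigl[h_{12}(v,w)h_{12}(v',w')\eta_4(\Gamma)\bigr].$$
By (10), we may apply Lemma 5(a) around the mean overlaps, at a negligible additive cost.

For $\alpha_1$, the constant term of $\ell$ contributes zero. The linear term contributes $\tilde O(p^2)\,|\int h_1(v)v\,d\mu|^2$. Lemma 6(a) bounds this squared norm by $(2/d)\int h_1^2\,d\mu$.

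For $\beta$, the entire affine part contributes zero. Each of its terms involves at most two of the four points, and integrating over a point it does not involve annihilates one factor $h_{12}$.

Adding the remainders, we obtain, up to negligible terms,
$$\mathbb E_y\alpha_1^2=\tilde O(p^2/d)\int h_1^2\,d\mu,\qquad\mathbb E_y\beta^2=\tilde O(p^4/d)\,\pi_j^2.$$

The point $x_1$ is uniform and independent of $\nu$, and its law given $\mathcal F_j$ is $\mu$. Lemma 6(c) therefore gives
$$\mathbb E\int h_1^2\,d\mu+\mathbb E(\pi_j-p)^2=\mathbb E(\nu(\mathcal C_{x_1})-p)^2=\tilde O(np^3/d).$$
In particular $\mathbb E\pi_j^2=\tilde O(p^2)$. It follows that
$$\mathbb E[\alpha_i^2;\mathcal G_j]=\tilde O(np^5/d^2),\qquad\mathbb E[\beta^2;\mathcal G_j]=\tilde O(p^6/d).$$

*Step 3: summation.* The increments on the events $\mathcal G_j^c$ are bounded by $1$, so they contribute negligibly. Each of the three terms in (12), multiplied by $\mathbf 1_{\mathcal G_j}$, is a martingale difference.

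The sum over $j$ of the first two terms has second moment $\tilde O(n^2p^4/d^2)$. The sum of the third has second moment $\tilde O(np^4/d)$. By the triangle inequality, it also has first absolute moment $\tilde O(np^3/\sqrt d)$. Thus
$$\mathbb E|\pi_{n-2}-p|=\tilde O\Bigl(\frac{np^2}d+\frac{\min\{\sqrt n\,p^2,\ np^3\}}{\sqrt d}\Bigr).$$
The second term dominates because $d\ge\max\{n,p^{-2}\}$. By (11), $W=\tilde O(k_*)$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* The sparse statement combines Theorems 2 and 3. Consider the dense regime.

By Kantorovich duality, $W$ is the maximum of $\mathbb E_PT-\mathbb E_QT$ over $1$-Lipschitz $T$. Theorems 1 and 3 give $c_1k_*/8\le W\le Ck_*$.

Let $T$ attain the maximum. By Lemma 2, it is within $o(W)$ of its mean with high probability under either law. Thresholding $T$ halfway between its two means proves part 1.

Let $(G,H)$ be an optimal coupling. We have $T(H)-T(G)\le\rho(G,H)$, and both sides have mean $W$. They are therefore equal almost surely. Hence $\rho(G,H)/W\to1$ in probability, and (1) proves part 2. ∎

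*Proof of Corollary 1.* The computed value of $S$ changes by at most $10$ when one pair is flipped. Adding Laplace noise of scale $10/\varepsilon$ to $S(G')$ therefore makes Algorithm 1 $\varepsilon$-edge-private. If $\varepsilon k_*\to\infty$, the noise is $o(k_*)$ in probability, and the error tends to zero.

Conversely, the optimal coupling has $\rho(G,H)\le2W$ with high probability. Every $\varepsilon$-edge-private test thus satisfies
$$\mathbb E_P\psi\le e^{2\varepsilon W}\,\mathbb E_Q\psi+o(1).$$
If $\varepsilon k_*$ is bounded along a subsequence, then $\mathbb E_Q\psi\to0$ forces $\mathbb E_P\psi\to0$ along it. So the error cannot vanish. ∎
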